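# A Short Proof of the Consistency of Stepwise Regression in Generalized Linear Models with High Dimensional Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stepwise regression selects a model and estimates its coefficients in one procedure. Pijyan, Zheng, Hong and Li showed that, in ultrahigh dimensional generalized linear models, it retains every signal and is consistent. We prove their theorem from Bernstein's inequality and Taylor's formula, under the same conditions and with a better rate. The key estimate compares the gain from adding a variable with its squared population score at the current model. We also examine the bound that their theory places on the model size. A direct calculation dispenses with it when the extended BIC parameter is at least one, and an example shows that consistency can fail without it when the parameter is smaller.

**Keywords:** estimation consistency; extended BIC; generalized linear models; score function; stepwise regression

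## 1. Introduction

When predictors far outnumber observations, adding them one at a time is a natural way to reach a small model without shrinking its coefficients. For linear models, Wang [1] proved that forward regression is screening consistent, and Ing and Lai [2] obtained selection consistency by trimming the output of a greedy search. For generalized linear models (GLMs), Pijyan, Zheng, Hong and Li [3], building on [4], studied a procedure called STEPWISE. It runs forward selection under the extended BIC (EBIC) and then backward elimination under a BIC. Their main result, Theorem 5 of [3], states that the final model contains the true model and that the final estimate is consistent.

Their proof, the only one we know of, is long. It rests on six lemmas, controls the likelihood process by a covering argument, and compares the least false parameters of nested models. Its treatment of the stopping rule uses VC classes and Talagrand's inequality, and then appeals to a proof of Chen and Chen [5].

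We instead evaluate the score at one nonrandom point per model, the least false parameter. At that point the population score vanishes on the variables already selected. If the model is enlarged by one variable, the score in the larger model is therefore a single coordinate plus a small error. By strong concavity, the gain in log-likelihood is comparable to the square of that coordinate. This one comparison shows that signals enter, that they enter before any noise variable, and that they are never deleted.

The ingredients have precedents. Comparing greedy gains with squared gradients is standard under restricted strong concavity [6–8]. Those works concern other stopping rules or approximation guarantees, and their main bounds use curvature on models a multiple of the target size. Locating a concave maximizer from the score at one point is classical; see Hjort and Pollard [9] and, closest to our Lemma A2, Kuchibhotla [10]. Entrywise control of the Gram matrix is familiar from the LASSO [11]. The induction showing that signals enter first goes back at least to Tropp [12], and Grivas et al. [13] use it for GLMs with a fixed number of signals. The EBIC threshold in Theorem 3, and the reduction of likelihood ratios to projected scores, come from [5,14,15].

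In summary, our contribution is a proof from two short lemmas, with Bernstein's inequality as its only cited result. It uses no covering numbers or empirical process theory, and never compares the least false parameters of two models.

## 2. Method

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_0,\dots,X_p)^{\mathrm T}$ and $X_0=1$. Given $\mathbf X$, the outcome has density
$$\exp\{Y\mathbf X^{\mathrm T}\beta_*-b(\mathbf X^{\mathrm T}\beta_*)+\mathcal A(Y)\},\tag{1}$$
where $b$ is convex and twice continuously differentiable. Put $\mu=b'$, $\sigma=b''$ and $\epsilon=Y-\mu(\mathbf X^{\mathrm T}\beta_*)$. The true model is $\mathcal M=\{0\}\cup\{j:\beta_{*j}\ne0\}$. With $\mathbb E_n$ denoting the sample mean, the log-likelihood and the score are
$$\ell(\beta)=\mathbb E_n\{Y\mathbf X^{\mathrm T}\beta-b(\mathbf X^{\mathrm T}\beta)\},\qquad \nabla\ell(\beta)=\mathbb E_n[\{Y-\mu(\mathbf X^{\mathrm T}\beta)\}\mathbf X].$$

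For $S\subseteq\{0,\dots,p\}$, let $\mathbb R^S$ be the vectors in $\mathbb R^{p+1}$ that vanish outside $S$, and let $\nabla_S$ be the gradient in the coordinates of $S$. Write $\hat\ell(S)$ for the supremum of $\ell$ over $\mathbb R^S$ and $\hat\beta_S$ for a maximizer. The gain from adding $j\notin S$ is
$$\Delta(S,j)=\hat\ell(S\cup\{j\})-\hat\ell(S).$$
For fixed $\eta_1,\eta_2\ge0$, the EBIC and BIC rules of [3] take the following form.

**Forward stage:** Begin with a nonrandom set $F_0$, by default $\{0\}$. Given $F_k$, choose $j\notin F_k$ to maximize $\Delta(F_k,j)$. Set $F_{k+1}=F_k\cup\{j\}$ if
$$2n\Delta(F_k,j)\ge\log n+2\eta_1\log p,\tag{2}$$
and stop otherwise.

**Backward stage:** Let $B_0$ be the last forward model. Given $B_k$, choose $j\in B_k$ to minimize $\Delta(B_k\setminus\{j\},j)$. Set $B_{k+1}=B_k\setminus\{j\}$ if
$$2n\Delta(B_k\setminus\{j\},j)\le\eta_2\log n,\tag{3}$$
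and stop otherwise. The output is the last model $\hat{\mathcal M}$ and the estimate $\hat\beta=\hat\beta_{\hat{\mathcal M}}$.

Section 3 of [3] introduces an integer $q$ as the largest model size allowed during selection. Accordingly, the forward stage also ends when $|F_k|=q$. Since the description of the algorithm in [3] does not mention this bound, we also treat the version without it, which we call *unrestricted*.

Put $S_0=F_0\cup\mathcal M$. Prespecified variables count toward the bound, so we take $|S_0|\le q$. For the default $F_0$, this is already part of Condition (1) below.

## 3. Theoretical Properties

Throughout, $p\to\infty$ and $n$ is sufficiently large. The letters $c$ and $C$ stand for positive constants, not necessarily the same at each occurrence, that depend neither on $n$ nor on the sets and indices involved. We write $x\asymp y$ for $cy\le x\le Cy$, and $\|\cdot\|$ for the Euclidean norm.

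Let $\beta_S^*$ be the least false parameter, which maximizes $E\ell$ over $\mathbb R^S$. The population score at this point is $g_S=E\nabla\ell(\beta_S^*)$, with coordinates
$$g_{S,j}=E[\{Y-\mu(\mathbf X^{\mathrm T}\beta_S^*)\}X_j].$$
The hypotheses of Theorem 5 of [3] are the following. The first six are numbered as there, and the seventh is the additional assumption in their Theorem 2.

1. $|\mathcal M|\le q$, $q\log p=o(n^{1/3})$, and $\|\beta_S^*\|_1\le K$ for a constant $K$ and all $|S|\le q$.
2. $\|\mathbf X\|_\infty\le K$, and $X_1,\dots,X_p$ have mean zero and variance one.
3. $E|\epsilon|^m\le m!M^m$ for a constant $M$ and all integers $m\ge1$.
4. $\sigma$ is $K$-Lipschitz and is bounded away from zero on $[-K^3,K^3]$.
5. For $|S|\le q$, the eigenvalues of $E(\mathbf X_S\mathbf X_S^{\mathrm T})$ lie between two positive constants.
6. $\max_{j\in\mathcal M\setminus S}|g_{S,j}|>cn^{-\alpha}$ whenever $|S|\le q$ and $\mathcal M\not\subseteq S$, where $\alpha>0$ and $qn^{4\alpha-1}\log p\to0$.
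7. $\max_{|S|\le q}\max_{j\notin S\cup\mathcal M}|g_{S,j}|=o(n^{-\alpha})$.

For a large constant $A$, set $\delta_n=A\sqrt{q\log p/n}$ and $r_n=\sqrt q\,\delta_n$. Conditions (1) and (6) give, respectively,
$$q\delta_n\to0\qquad\text{and}\qquad\delta_n=o(n^{-2\alpha}).\tag{4}$$
Let $\Omega$ be the event that
$$\max_{|S|\le q}\|\nabla\ell(\beta_S^*)-g_S\|_\infty\le\delta_n\quad\text{and}\quad\max_{j,k}|\mathbb E_nX_jX_k-EX_jX_k|\le\delta_n.\tag{5}$$
This event concerns finitely many sample means, and a union bound gives $P(\Omega)\ge1-p^{-6q}$ (Lemma A1). The theorems below are numbered to match those of [3].

**Theorem 1.** *Under Conditions (1)–(5), on $\Omega$, for all $|S|<q$ and $j\notin S$,*
$$c\,g_{S,j}^2-Cr_n^2\le\Delta(S,j)\le C(g_{S,j}^2+r_n^2).\tag{6}$$
*If Condition (6) also holds and $\mathcal M\not\subseteq S$, then $\max_{j\in\mathcal M\setminus S}\Delta(S,j)\ge cn^{-2\alpha}$.*

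Conditions (6) and (7) are statements about $g_{S,j}$, so inequality (6) turns them directly into a description of the forward path.

**Theorem 2.** *Under Conditions (1)–(7), on $\Omega$, the first $|\mathcal M\setminus F_0|$ forward steps are accepted and add exactly the elements of $\mathcal M\setminus F_0$.*

The next result shows when EBIC ends the search at that point. It is not needed for consistency under the size bound.

**Theorem 3.** *Suppose that Conditions (1)–(7) hold, that $|S_0|<q$, and that*
$$\log n+2(\eta_1-1)\log p\to\infty,\tag{7}$$
*as is the case for every $\eta_1\ge1$. With probability tending to one, the forward stage reaches $S_0$ and rule (2) stops it there.*

The backward stage is again governed by Theorem 1.

**Theorem 4.** *Under Conditions (1)–(6), on $\Omega$, rule (3) cannot delete an element of $\mathcal M$ from a model $B\supseteq\mathcal M$ with $|B|\le q$.*

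We now state the main theorem.

**Theorem 5.** *Suppose that Conditions (1)–(7) hold.*

*(i) For all fixed $\eta_1,\eta_2\ge0$, with probability at least $1-p^{-6q}$,*
$$\mathcal M\subseteq\hat{\mathcal M}\qquad\text{and}\qquad\|\hat\beta-\beta_*\|\le C\sqrt{q^2\log p/n}\to0.$$
*Moreover, $\|\hat\beta-\beta_*\|=O_P(\sqrt{q\log p/n})$.*

*(ii) Under the hypotheses of Theorem 3, the unrestricted procedure has the same output with probability tending to one. If also $F_0=\{0\}$, then $P(\hat{\mathcal M}=\mathcal M)\to1$.*

Part (i) contains Theorem 5 of [3], together with the rate and probability bound given in its proof. The last assertion of (i) improves that rate by a factor of $\sqrt q$.

The stopping argument in [3] is asserted for every $\eta_1>0$, but a restriction such as (7) is necessary. For each $0<\eta_1<1$, Appendix B gives a model satisfying Conditions (1)–(7) in which EBIC does not stop at $\mathcal M$ and the unrestricted estimate is inconsistent.

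## 4. Discussion

The consistency of STEPWISE follows from one concentration event and one deterministic comparison. The Lipschitz assumption on $\sigma$ enters only in Theorem 3, and only on a bounded interval. The proofs therefore also cover Poisson regression, whose variance function is not globally Lipschitz. If the intercept is protected from deletion and belongs to $F_0$, Condition (6) is needed only for sets containing it.

We make no claim about the unrestricted procedure when $|S_0|=q$. It then fits models of size $q+1$, on which Conditions (1) and (5) are silent and to which the bounds in [3] do not apply either. Under the size bound, the case $|S_0|=q$ is covered by Theorem 5(i).

## Appendix A. Proofs of Main Theorems

Since $X_0=1$, we have $K\ge1$. By Condition (4) and continuity, there is a constant $R>K$ such that $\sigma\asymp1$ on $[-KR,KR]$. Define the convex sets
$$\mathbb B_T=\{\beta\in\mathbb R^T:\|\beta\|_1\le R\},$$
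on which $\sigma(\mathbf X^{\mathrm T}\beta)\asymp1$.

For $|S|\le q$, the first-order condition at $\beta_S^*$ says that $g_{S,j}=0$ for $j\in S$. By Condition (5), the concave function $E\ell$ is strictly concave on $\mathbb B_S$, so $\beta_S^*$ is its only maximizer over $\mathbb R^S$. Since $E\nabla\ell(\beta_*)=0$, it follows that $\beta_{\mathcal M}^*=\beta_*$ and $g_{\mathcal M}=0$.

Lemma A2, proved below, shows that on $\Omega$
$$\hat\ell(T)-\ell(\beta)\asymp\|\hat\beta_T-\beta\|^2\asymp\|\nabla_T\ell(\beta)\|^2\qquad(|T|\le q,\ \beta\in\mathbb B_T).\tag{A1}$$

**Proof of Theorem 1.** Put $T=S\cup\{j\}$ and measure both maxima from the same point:
$$\Delta(S,j)=\{\hat\ell(T)-\ell(\beta_S^*)\}-\{\hat\ell(S)-\ell(\beta_S^*)\}.$$
By (A1), the two terms in braces are comparable to $\|\nabla_T\ell(\beta_S^*)\|^2$ and $\|\nabla_S\ell(\beta_S^*)\|^2$, respectively. Because $g_S$ vanishes on $S$, (5) gives
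$$\big|\,\|\nabla_T\ell(\beta_S^*)\|-|g_{S,j}|\,\big|\le r_n,\qquad\|\nabla_S\ell(\beta_S^*)\|\le r_n.$$
This proves (6). The last assertion follows from Condition (6), since $r_n^2=(q\delta_n)\delta_n=o(n^{-2\alpha})$ by (4). □

**Proof of Theorem 2.** Suppose that $F_0\subseteq F_k\subsetneq S_0$. Then $|F_k|<q$ and $\mathcal M\not\subseteq F_k$. By Theorem 1, some $j\in\mathcal M\setminus F_k$ has gain at least $cn^{-2\alpha}$. By (6) and Condition (7), the gains of all candidates outside $\mathcal M$ are uniformly $o(n^{-2\alpha})$. The chosen variable therefore belongs to $\mathcal M$.

It passes rule (2), because Condition (6) implies $\alpha<1/4$ and
$$\log n+\log p=o(n^{1-2\alpha}).\tag{A2}$$
Thus $F_{k+1}\subseteq S_0$, and induction completes the proof. □

**Proof of Theorem 3.** Put $S=S_0$ and $\tau=\sqrt{2\log p}$. By Theorem 2 and (7), it is enough to show that
$$\max_{j\notin S}\sqrt{2n\Delta(S,j)}\le\tau+O_P(1/\tau),\tag{A3}$$
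since the square of the right side is $2\log p+O_P(1)$.

Work on $\Omega$, and let $T$ range over $S$ and the sets $S\cup\{j\}$. Each contains $\mathcal M$ and has size at most $q$. By (A1) at $\beta=\beta_*$ and Lemma A1,
$$d:=\max_T\|\hat\beta_T-\beta_*\|\le C\sqrt q\,\|\nabla\ell(\beta_*)\|_\infty=O_P(\tau\sqrt{q/n}).$$
Set $h=K\sqrt q\,d$, which bounds every $|\mathbf X_i^{\mathrm T}(\hat\beta_T-\beta_*)|$, and set $\rho=\sqrt n\,dh$. By Condition (1),
$$\tau\rho=O_P\{(q\log p)^{3/2}/\sqrt n\}=o_P(1).$$

*Reduction to a linear statistic.* Let $\theta_i=\mathbf X_i^{\mathrm T}\beta_*$, $\sigma_i=\sigma(\theta_i)$ and $z_i=\epsilon_i/\sqrt{\sigma_i}$. Let $Z$ be the matrix with rows $\sqrt{\sigma_i}\,\mathbf X_i^{\mathrm T}$. By (A5) below, $\|Zu\|^2\asymp n\|u\|^2$ for $u\in\mathbb R^T$. Write $P_T$ for the orthogonal projection onto $Z\mathbb R^T$ and put $f_T=Z(\hat\beta_T-\beta_*)$, so that $h\|f_T\|\le C\rho$.

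Since $\sigma$ is Lipschitz, uniformly in $i$ and $T$,
$$\{Y_i-\mu(\mathbf X_i^{\mathrm T}\hat\beta_T)\}/\sqrt{\sigma_i}=z_i-f_{T,i}\{1+O(h)\}.$$
The likelihood equations say that $P_T$ annihilates this vector. Hence $\|f_T-P_Tz\|\le C\rho$.

For $T=S\cup\{j\}$, Taylor's formula at $\hat\beta_T$ gives $2n\Delta(S,j)\le(1+Ch)\|f_T-f_S\|^2$. Also $P_T-P_S=v_jv_j^{\mathrm T}$ for a unit vector $v_j\in Z\mathbb R^T$ that depends only on the covariates. Therefore
$$\sqrt{2n\Delta(S,j)}\le|v_j^{\mathrm T}z|+C\rho.\tag{A4}$$

*Tail bound.* Now condition only on covariates that satisfy the second inequality in (5), which is all that (A5) requires. We have $v_j=Zu$ with $u\in\mathbb R^T$ and $\|u\|\le C/\sqrt n$, so $\|v_j\|_\infty\le C\sqrt{q/n}$. By model (1),
$$\log E(e^{t\epsilon_i}\mid\mathbf X_i)=b(\theta_i+t)-b(\theta_i)-t\mu(\theta_i)\le\sigma_it^2/2+C|t|^3.$$
Take $t=\pm\tau v_{ji}/\sqrt{\sigma_i}=o(1)$ and sum over $i$. The conditional mean of $\exp(\pm\tau v_j^{\mathrm T}z)$ is then at most
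$$\exp\{\tau^2/2+C\tau^3\sqrt{q/n}\}\le2p.$$
Markov's inequality and a union bound over at most $p$ indices and two signs show that, for $x>0$,
$$P\Big(\max_{j\notin S}|v_j^{\mathrm T}z|>\tau+x/\tau\ \Big|\ \mathbf X_1,\dots,\mathbf X_n\Big)\le4p^2e^{-\tau^2-x}=4e^{-x}.$$
Together with (A4) and $P(\Omega)\to1$, this proves (A3). □

**Proof of Theorem 4.** If $j\in\mathcal M$, then $j$ is the only element of $\mathcal M$ missing from $B\setminus\{j\}$. Theorem 1 and (A2) give $2n\Delta(B\setminus\{j\},j)\ge cn^{1-2\alpha}>\eta_2\log n$. □

**Proof of Theorem 5.** On $\Omega$, Theorem 2 gives $\mathcal M\subseteq B_0$. As $|B_0|\le q$, repeated use of Theorem 4 gives $\mathcal M\subseteq\hat{\mathcal M}$. Thus $\beta_*\in\mathbb B_{\hat{\mathcal M}}$, and (A1) yields
$$\|\hat\beta-\beta_*\|\le C\sqrt q\,\|\nabla\ell(\beta_*)\|_\infty.$$
The right side is at most $Cr_n$ by (5) with $S=\mathcal M$, and it is $O_P(\sqrt{q\log p/n})$ by Lemma A1. This proves (i).

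Under the hypotheses of Theorem 3, with probability tending to one the size bound is never reached and $B_0=S_0$. The two procedures then agree, and $\mathcal M\subseteq\hat{\mathcal M}\subseteq S_0$. This proves (ii). □

### Additional Lemmas and Proofs

We use Bernstein's inequality in the following form ([16], Lemma 2.2.11). If $\xi_1,\dots,\xi_n$ are independent copies of $\xi$, and $E|\xi-E\xi|^m\le m!L^m$ for all integers $m\ge2$, then
$$P(|\mathbb E_n\xi-E\xi|>t)\le2\exp\{-nt^2/(4L^2+2Lt)\}\qquad(t>0).$$

**Lemma A1.** *Under Conditions (1)–(5), the constant $A$ can be chosen so that $P(\Omega)\ge1-p^{-6q}$. In addition, $\|\nabla\ell(\beta_*)\|_\infty=O_P(\sqrt{\log p/n})$.*

**Proof.** The number of sample means in (5) is at most $(p+2)^q(p+1)+(p+1)^2\le p^{3q}$. Since $\mathbf X^{\mathrm T}\beta_S^*$ and $\mathbf X^{\mathrm T}\beta_*$ lie in $[-K^2,K^2]$, each summand is bounded in absolute value by $C(1+|\epsilon|)$. By Condition (3), Bernstein's inequality applies to all of them with one constant $L$.

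Take $A=8L$. As $\delta_n\to0$, each mean deviates by more than $\delta_n$ with probability at most $2p^{-12q}$. A union bound proves the first claim. For the second, apply the same inequality to the $p+1$ coordinates of $\nabla\ell(\beta_*)$ with $t=A\sqrt{\log p/n}$. □

**Lemma A2.** *Under Conditions (1)–(5), on $\Omega$, for every $|T|\le q$ the maximizer $\hat\beta_T$ exists, is unique and lies in $\mathbb B_T$, and (A1) holds.*

**Proof.** By the second inequality in (5), $\mathbb E_n(\mathbf X_T\mathbf X_T^{\mathrm T})$ differs from its expectation by at most $q\delta_n=o(1)$ in operator norm. Moreover, $-\nabla_T^2\ell(\beta)=\mathbb E_n\{\sigma(\mathbf X^{\mathrm T}\beta)\mathbf X_T\mathbf X_T^{\mathrm T}\}$. By Condition (5), there are therefore constants $\lambda,\Lambda>0$ such that
$$\lambda I\preceq-\nabla_T^2\ell(\beta)\preceq\Lambda I\qquad(\beta\in\mathbb B_T).\tag{A5}$$

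Consider the Euclidean ball in $\mathbb R^T$ with center $\beta_T^*$ and radius $3r_n/\lambda$. It lies in $\mathbb B_T$, because its points have $L_1$-norm at most $K+3q\delta_n/\lambda<R$. Since $\|\nabla_T\ell(\beta_T^*)\|\le r_n$ by (5), every boundary point $\beta_T^*+u$ satisfies
$$\ell(\beta_T^*+u)-\ell(\beta_T^*)\le r_n\|u\|-\lambda\|u\|^2/2<0.$$
By concavity, $\ell$ attains its maximum over $\mathbb R^T$ inside this ball and nowhere else. The maximizer is unique by (A5).

For $\beta\in\mathbb B_T$, put $u=\beta-\hat\beta_T$, regarded as a vector indexed by $T$. Since $\nabla_T\ell(\hat\beta_T)=0$, Taylor's formula gives
$$\hat\ell(T)-\ell(\beta)=\tfrac12u^{\mathrm T}H_1u,\qquad\nabla_T\ell(\beta)=-H_2u,$$
where $H_1$ and $H_2$ are weighted averages of $-\nabla_T^2\ell$ along the segment from $\hat\beta_T$ to $\beta$. That segment lies in $\mathbb B_T$, so both matrices have their eigenvalues in $[\lambda,\Lambda]$. This proves (A1). □

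## Appendix B. Additional Results on the Size Bound

The following example is not used in Appendix A. It shows that the size bound and (7) cannot both be omitted.

**Proposition A1.** *Let $Y=1+\epsilon$ with $\epsilon\sim N(0,1)$. Let $X_1,\dots,X_p$ be independent uniform signs, independent of $\epsilon$, with $p=\lceil\exp(n^{1/4})\rceil$. Conditions (1)–(7) hold with $q=K=2$ and $\alpha=1/8$. Nevertheless, for $F_0=\{0\}$ and any fixed $0<\eta_1<1$ and $\eta_2\ge0$, the unrestricted procedure satisfies $P(\|\hat\beta-\beta_*\|\ge c)\to1$ for some $c>0$.*

**Proof.** Here $b(t)=t^2/2$, $\mathcal M=\{0\}$ and $E(\mathbf X\mathbf X^{\mathrm T})=I$. If $0\in S$, then $\beta_S^*=\beta_*$ and $g_S=0$. Otherwise $\beta_S^*=0$ and $g_S=\beta_*=(1,0,\dots,0)^{\mathrm T}$. The conditions follow.

Let $Z$ be the design matrix, with columns $x_j$, and let $z=(\epsilon_1,\dots,\epsilon_n)^{\mathrm T}$. Write $Z_J$ for the columns in $J$ and $P_J$ for the projection onto their span. Fix $\gamma\in(\eta_1,1)$ and put $m=\lfloor n/(\eta_1\log p)\rfloor$. With probability tending to one, $\|z\|^2\le3n/2$ and the following hold:

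(a) $\|Z_J\|_{\mathrm{op}}^2\le Cn$ for all $|J|\le m$;

(b) at least $m$ indices $j\ge1$ satisfy $x_j^{\mathrm T}z\ge\sqrt{2\gamma n\log p}$.

For (a), an $n\times m$ matrix of independent uniform signs has norm at most $C(\sqrt n+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ ([17], Theorem 4.4.5). Take $t^2=2n/\eta_1$ and a union bound over at most $p^m\le e^{n/\eta_1}$ sets. The intercept column adds at most $\sqrt n$ to the norm.

For (b), we use Kolmogorov's lower bound ([18], Lemma 8.1). Let $W$ be a sum of independent centered variables, each bounded in absolute value by $a$, with $\operatorname{Var}W=s^2$. For every $\nu>0$,
$$P(W>t)\ge\exp\{-(1+\nu)t^2/(2s^2)\}$$
once $t/s$ is large enough and $ta/s^2$ is small enough, in terms of $\nu$ only. Apply this to $x_j^{\mathrm T}z$ given $z$, with $t=\sqrt{2\gamma n\log p}$. With probability tending to one, we may take $a=\log n$ and $|s^2-n|\le n^{2/3}$. The number of indices in (b) is then conditionally binomial with mean at least $p^{1-\gamma-o(1)}\gg m$, and Chebyshev's inequality proves (b).

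We now follow the procedure. For $S\ni0$,
$$2n\{\hat\ell(S)-\ell(\beta_*)\}=\|P_Sz\|^2=\|Z(\hat\beta_S-\beta_*)\|^2.\tag{A6}$$
Each forward step increases this quantity by at least $2\eta_1\log p$, and it never exceeds $3n/2$. The last forward model $F$ therefore has $|F|\le m$. Since rule (2) fails at $F$, every $j\notin F$ satisfies
$$\{x_j^{\mathrm T}(z-P_Fz)\}^2/n\le2n\Delta(F,j)<\{2\eta_1+o(1)\}\log p.$$
The left side is zero for $j\in F$. By (b), there is thus a set $J$ of $m$ indices with $x_j^{\mathrm T}P_Fz\ge c\sqrt{n\log p}$. By (a),
$$c^2mn\log p\le\|Z_J^{\mathrm T}P_Fz\|^2\le Cn\|P_Fz\|^2,$$
so $\|P_Fz\|^2\ge cn$.

The backward stage lowers $2n\hat\ell$ by at most $m\eta_2\log n=o(n)$ in total. If it deletes the intercept, then $\|\hat\beta-\beta_*\|\ge1$. Otherwise (A6) and (a) give
$$cn-o(n)\le\|Z(\hat\beta-\beta_*)\|^2\le Cn\|\hat\beta-\beta_*\|^2.\qquad\square$$
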